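# Local Robustness Quantification for Latent Tree Classifiers of Any Size: Robust Summaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Robustness quantification scores a prediction by how far the local models of a graphical model can be perturbed before the prediction changes. We ask whether this can work for large models with hidden variables, and study latent trees, of which the naive Bayes classifier is the case of depth one. On the raw features it can fail: in deep and highly accurate models, almost all robustness values can be vanishingly small, and a vanishing perturbation can reduce the classifier to guessing. Our main result is that this can be repaired. Every latent tree model that satisfies a nondegeneracy condition has a randomized summary of its features whose robustness values are at least a constant times the margin of confidence. The constant does not depend on the size or shape of the tree. Under every sufficiently small perturbation, the summary predicts almost as well as the Bayes classifier of a slightly noisier, but known, model. For almost every homogeneous tree model, unknown local perturbations therefore cost no accuracy as their radius tends to zero, even at infinite depth. We also show that nondegeneracy cannot be dropped.

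**Keywords:** trustworthy classification, latent tree models, credal networks, distribution shift, broadcasting on trees

## 1. Introduction

Imagine that you rely on a classifier that pools thousands of measurements, first into small groups, then into groups of groups, and finally into a diagnosis. Each of its probability tables is slightly wrong, and you do not know in which direction. No single error matters. But there are thousands of them, and every layer passes them on to the next. Is there still any prediction that you can trust?

Robustness Quantification (RQ) makes this question precise by computing the smallest perturbation of the local models that changes a prediction. It has been developed for several graphical models (De Bock et al., 2014; Correia et al., 2020), and experiments suggest that it is particularly useful under distribution shift (Detavernier and De Bock, 2025, 2026b). Detavernier and De Bock (2026a) extend it to arbitrary local neighborhoods for naive Bayes classifiers and generative forests, and propose other models and distribution shift as next steps.

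We take both steps for latent tree classifiers, also known as hierarchical naive Bayes models (Zhang et al., 2004). The obstacle is size. If each of $N$ local models moves by $\delta$, the joint distribution is only guaranteed to move by at most $N\delta$. We first show that the errors really can accumulate, making both the Bayes classifier and its robustness values break down (Theorem 3). We then prove that a carefully chosen summary of the features is immune to this: its joint distribution with the class moves by $O(\delta)$, whatever the value of $N$, while it retains essentially all the information that survives a little noise (Theorem 5). Finally, we determine the best accuracy that can be guaranteed on almost all homogeneous trees as $\delta\to0$ (Theorem 10), and give a degenerate model for which no summary works (Theorem 11).

The closest earlier results concern reconstruction on trees. Janson and Mossel (2004) and Mossel et al. (2016) consider random noise that is the same at every leaf. Mossel (2004) allows unknown local models on a tree of binary variables, but requires all of them to be exactly symmetric. This excludes the biases that cause the failure in Theorem 3. Jackson et al. (2026) study the fragility of learning from messages that mutate along chains. Hopkins and Li (2024) show that belief propagation withstands an adversary who controls a small random subset of the leaves. They treat the symmetric binary model with $b$ children per node and correlation $\theta$, and need $b\theta^2$ to exceed a large multiple of $\log b$. Their adversary may correlate its changes, which local perturbations cannot do. For local perturbations, our results need neither symmetry nor a strong signal, and they allow any number of states. In the symmetric binary model they hold for all $b\theta^2>1$, which is optimal.

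## 2. Classification: Setting and Notation

A *channel* $K$ between finite sets is a matrix whose rows $K(x,\cdot)$ are mass functions. It acts on row vectors by $\alpha\mapsto\alpha K$ and on functions by $e\mapsto Ke$. The channel $K\otimes K'$ feeds the same input to $K$ and $K'$, independently, and returns both outputs. We write $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the usual norms. The Total Variation (TV) distance is half the $\ell_1$ distance.

Consider a finite tree with root $o$ in which the root and every other internal node have at least two children. The parent of $u$ is $\mathrm{pa}(u)$ and the children of $v$ are $\mathrm{ch}(v)$. Every node $v$ carries a variable $X_v$ with at most $q$ values. The root variable is the class $C$, the $N$ leaf variables form the feature vector $F$, and the remaining variables are hidden. The class and the hidden variables have the same number of values.

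A *latent tree model* $p$ consists of a mass function $p_C$ and, for every $u\neq o$, a channel $M_u$ from $X_{\mathrm{pa}(u)}$ to $X_u$. We call $p_C$ and the rows of the $M_u$ its local models. The joint distribution is

$$p(x)=p_C(x_o)\prod_{u\ne o}M_u(x_{\mathrm{pa}(u)},x_u).$$

The Bayes classifier $h_p$ predicts a class that maximizes $p(c,f)$. Its accuracy under $p$ is denoted by $\mathrm{acc}(p)$.

We also need a noisier version of $p$. Let $U$ be the square channel with uniform rows, of whatever size is required, and let $U_s=(1-s)I+sU$. The model $p^s$ is obtained by replacing every $M_u$ by $M_uU_s$. In $p^s$, the channel from $X_v$ to the features below $v$ is $E^s_v=I$ if $v$ is a leaf, and otherwise

$$E_v^s=\bigotimes_{u\in \mathrm{ch}(v)}M_uU_sE_u^s .$$

## 3. Robustness of a Prediction

We perturb all local models at once, and independently of each other.

**Definition 1.** The ***local perturbation*** $\mathcal P^\delta$ of $p$ is the set of all latent tree models on the same tree whose local models are within TV distance $\delta$ of the corresponding local models of $p$.

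We allow a prediction to be based on a randomized function of the features.

**Definition 2.** A ***summary*** $T$ is the output of a fixed channel applied to $F$. For a value $t$ with $p(t)>0$, the prediction $\hat c=h_T(t)$ maximizes $p(c,t)$. It is ***robust*** w.r.t. $\mathcal P^\delta$ if
$$p'(\hat c,t)>p'(c,t)\quad\text{for all }p'\in\mathcal P^\delta\text{ and all }c\neq\hat c.$$
The ***robustness value*** $r_T(t)$ is the infimum of the $\delta$ for which this fails. The ***margin*** is $\mathrm{mar}(t)=p(\hat c\mid t)-\max_{c\ne\hat c}p(c\mid t)$.

For $T=F$, this is the robustness value of Detavernier and De Bock (2026a) for TV balls. A TV ball of radius $\delta$ contains the contamination neighborhood of size $\delta$ and the $\chi^2$ ball of radius $4\delta^2$. The other two robustness values in their work are therefore at least $r_T$ and $4r_T^2$, so our lower bounds cover all three.

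Our guarantees require that every hidden variable leaves a trace in its children and in the features below it.

A channel $K$ is called *$\sigma$-separating* if $\|\xi K\|_1\ge\sigma\|\xi\|_1$ for every row vector $\xi$ whose entries sum to zero. Before turning this into a formal condition, we show what goes wrong on the raw features. The *symmetric binary model* lives on the complete $b$-ary tree of depth $d$. Its variables take the values $\pm1$, its class is uniform, and $M_u(x,y)=(1+\theta xy)/2$.

**Theorem 3.** *For every $\eta>0$, there are $b$ and $\theta\in(0,1/8]$ such that the symmetric binary model has the following properties for all sufficiently large $d$, with $\delta=N^{-1/3}$.*

1. *For all $\varepsilon\in[0,1/2]$, every $E^\varepsilon_v$ is $\tfrac12$-separating and $\mathrm{acc}(p^\varepsilon)\ge1-\eta$.*
2. *Under $p$, we have $r_F(F)\le\delta$ with probability at least $1-\eta$.*
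3. *Under some $p'\in\mathcal P^\delta$, the accuracy of $h_p$ is at most $1/2+\eta$, while the expectation of its confidence $\max_c p(c\mid F)$ is at least $1-\eta$.*

The proof is in Appendix A. The small robustness values give a correct warning here, and the confidence does not. However, the warning applies to almost every instance, so it leaves us with no predictions to use.

## 4. Robust Summaries

It is known that conditioning on more data can make a set of probabilities less informative (Seidenfeld and Wasserman, 1993), and that it can then pay to ignore data (Grünwald and Halpern, 2004). The difficulty is to ignore the right part, since a constant summary is perfectly stable but says nothing about the class.

**Definition 4.** Let $\varepsilon,\sigma\in(0,1/2]$. The model $p$ is ***$(\varepsilon,\sigma)$-regular*** if all entries of its local models are at least $\sigma$, and all channels $M_u$ and $E_v^\varepsilon$ are $\sigma$-separating.

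The condition on $M_u$ is a quantitative form of the usual rank condition for identifying latent trees (Chang, 1996). The models in Theorem 3 are $(\varepsilon,\theta)$-regular for every $\varepsilon\le 1/2$, so the next result applies to them.

**Theorem 5.** *For all $q$, $\varepsilon$ and $\sigma$, there is a constant*
$$L=\exp\Big(O_q\big(\varepsilon^{-1}\log^2\tfrac1{\varepsilon\sigma}\big)\Big)$$
*such that every $(\varepsilon,\sigma)$-regular latent tree model $p$, on a tree of any size and shape, has a summary $T$ with the following properties.*

1. *(Stability) For every $\delta\geq0$ and $p'\in\mathcal P^\delta$, the distributions of $(C,T)$ under $p'$ and $p$ are within TV distance $L\delta$.*
2. *(Robustness) Every value $t$ satisfies $r_T(t)\ge\mathrm{mar}(t)/L$.*
3. *(Information) There is a channel $\Lambda$ from the values of $T$ to feature vectors such that the distribution of $(C,\Lambda(T))$ under $p$ is within TV distance $2\varepsilon$ of that of $(C,F)$ under $p^\varepsilon$.*

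*The summary takes $(\varepsilon\sigma)^{-O_q(1)}$ values. It is computed in one pass from the leaves to the root, using tables whose size is bounded in terms of $q$, $\varepsilon$ and $\sigma$.*

We prove this in Section 5. Its first consequence is that not knowing the perturbation costs very little.

**Corollary 6.** *Under every $p'\in\mathcal P^\delta$, the accuracy of $h_T$ is at least*
$$\mathrm{acc}(p^\varepsilon)-2\varepsilon-L\delta\ \ge\ \min_{p''\in\mathcal P^\varepsilon}\mathrm{acc}(p'')-2\varepsilon-L\delta .$$

**Proof.** Under $p$, the classifier $h_T$ is optimal among all classifiers based on $T$. One of these applies $h_{p^\varepsilon}$ to $\Lambda(T)$, and has accuracy at least $\mathrm{acc}(p^\varepsilon)-2\varepsilon$ by property 3. Passing to $p'$ costs at most $L\delta$ by property 1. Finally, $p^\varepsilon\in\mathcal P^\varepsilon$. ∎

The minimum on the right is the worst-case accuracy of an oracle that faces perturbations of size $\varepsilon$ and is told which one occurred.

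The same argument applies to indicators of trustworthiness. Under every $p'\in\mathcal P^\delta$, the pair $(C,\Lambda(T))$ is within $2\varepsilon+L\delta$ of one known distribution. So for any classifier and rejection rule applied to $\Lambda(T)$, the probabilities of acceptance and of correct acceptance are known up to that error, whatever the shift.

## 5. Constructing the Summary

We start from a scheme that passes messages of bounded size up the tree. We then modify it every $k$ levels, so that an arbitrary change in any *one* incoming channel has no effect at all on the distribution of the outgoing message. Errors then propagate only through pairs of channels, and are squared at every stage.

Several ideas are borrowed. Suppressing errors by squaring them goes back to von Neumann (1956). Removing the first-order effect of a nuisance parameter is Neyman's (1959) orthogonalization. We measure a hidden variable through three conditionally independent views, as in Chang (1996). The complex product that keeps our correction bounded is a device of Salem and Zygmund (1947).

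We will use the following fact. If $K$ is $\sigma$-separating, with $\sigma\le1$, then every function $\varphi$ on its inputs can be written as

$$\varphi=Ke\quad\text{with}\quad\|e\|_\infty\le3\|\varphi\|_\infty/\sigma. \tag{1}$$

Indeed, the functional $\xi K\mapsto\xi\varphi$, defined for zero-sum $\xi$, has norm at most $\|\varphi\|_\infty/\sigma$ with respect to $\|\cdot\|_1$. By the Hahn–Banach theorem, it is represented by a function $e_0$ with $\|e_0\|_\infty\le\|\varphi\|_\infty/\sigma$. Then $Ke_0-\varphi$ is a constant of absolute value at most $2\|\varphi\|_\infty/\sigma$, and we subtract this constant from $e_0$. In particular, for every internal node $w\neq o$, the square matrix $M_w$ is invertible, and the entries of its inverse are at most $3/\sigma$ in absolute value.

### 5.1 Reference messages

*Pruning to degree $b_0$* means that every node with more than $b_0$ children keeps only the first $b_0$ of them, with their subtrees. A *reference scheme* on the pruned tree lets every node $v$ compute a message $A_v$ in a finite alphabet $\mathcal A$, in three steps and with independent randomness:

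1. It reads its feature if it is a leaf, and the messages of its children otherwise.
2. With probability $s$, it *discards* what it has read and replaces it by a draw from a fixed distribution.
3. It passes the result through a channel $Q_v$ whose entries are all at least $\kappa$.

Let $W_v$ be the resulting channel from $X_v$ to $A_v$ under $p$, and let $K_u=M_uW_u$. All entries of these channels are at least $\kappa$.

**Proposition 7.** *There are numbers $b_0\geq2$, $D$, $1/\kappa$ and $|\mathcal A|$ that depend only on $q,\varepsilon,\sigma$ and are at most $(\varepsilon\sigma)^{-O_q(1)}$, such that every $(\varepsilon,\sigma)$-regular model has a reference scheme with $s\in[\varepsilon/2,\varepsilon]$ and the following properties.*

*(a) For every $u\ne o$, every function $\varphi$ of $X_{\mathrm{pa}(u)}$ equals $K_ue$ for some $e$ with $\|e\|_\infty\le D\|\varphi\|_\infty$.*

*(b) The summary $A_o$ has property 3 of Theorem 5.*

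The proof is in Appendix B. Nothing in it makes $A_o$ stable, and we now turn to that.

### 5.2 Tolerating one fault

Fix an integer $k\ge3$, and call a node of the pruned tree a *checkpoint* if its depth is a multiple of $k$. Consider a checkpoint $v$, and let $B$ be the set of its descendants at distance $k$. The *inputs* of $v$ are the messages $A_u$ for $u\in B$, together with the features in the subtree of $v$ at distance less than $k$ from $v$.

Running the reference scheme from these inputs up to $v$ defines a channel $g$ from the inputs to $\mathcal A$. We write $g_a$ for the probability of the output $a$, as a function of the inputs. Note that $g_a\ge\kappa$.

A *fault at $u\in B$* means that $A_u$ is generated from $X_{\mathrm{pa}(u)}$ by an arbitrary channel instead of $K_u$, still with independent randomness. We write $P_x$ and $\mathbb E_x$ for probabilities and expectations given $X_v=x$ when there is no fault, and $\mathbb E'_x$ when there is one fault.

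Fix $x$ and $a$. For $u\in B$ with parent $w$, define

$$\varphi_u(y,a')=\mathbb E_x[g_a\mid X_w=y,A_u=a']-\mathbb E_x[g_a\mid X_w=y].$$

Given $X_w$, the message $A_u$ is independent of the other inputs, whether or not there is a fault. Therefore

$$\sum_{a'}K_u(y,a')\varphi_u(y,a')=0\quad\text{for all }y, \tag{2}$$

and a fault at $u$ has the effect

$$\mathbb E'_xg_a-\mathbb E_xg_a=\mathbb E'_x\,\varphi_u(X_w,A_u). \tag{3}$$

The sum of these effects over $u$ may be very large. The sum of their squares, however, is small.

**Lemma 8.** $\displaystyle\sum_{u\in B}\|\varphi_u\|_\infty^2\le\frac{(1-s)^k}{\sigma\kappa}$.

**Proof.** Work under $P_x$. Write $\Phi_u=\varphi_u(X_{\mathrm{pa}(u)},A_u)$ and $\Sigma=\sum_u\mathbb E_x\Phi_u^2$. Let $G$ be the indicator that the reference scheme outputs $a$ at $v$. By the definition of $\varphi_u$ and (2), $\mathbb E_x[G\Phi_u]=\mathbb E_x\Phi_u^2$.

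Let $I_u$ indicate that none of the $k$ nodes on the path from $\mathrm{pa}(u)$ to $v$ discards what it reads. It is independent of $\Phi_u$ and has mean $(1-s)^k$.

By (2), $\Phi_u$ has conditional mean zero given $X_{\mathrm{pa}(u)}$, all other variables at distance less than $k$ below $v$, the other inputs, and the randomness used between the inputs and $v$. This has two consequences. First, the variables $I_u\Phi_u$ are orthogonal. Second, $\mathbb E_x[G(1-I_u)\Phi_u]=0$, because $G$ does not depend on $A_u$ when $I_u=0$. The Cauchy–Schwarz inequality now gives

$$\Sigma=\mathbb E_x\Big[G\sum_uI_u\Phi_u\Big]\le\sqrt{(1-s)^k\,\Sigma},$$

so $\Sigma\le(1-s)^k$. Every value of $(X_{\mathrm{pa}(u)},A_u)$ has probability at least $\sigma\kappa$, which yields the claim. ∎

**Lemma 9.** *There is a $k=O_q(\varepsilon^{-1}\log\frac1{\varepsilon\sigma})$, depending only on $q,\varepsilon,\sigma$, for which every checkpoint $v$ has a channel $\tilde g$ from its inputs to $\mathcal A$ with the following property. If there is at most one fault, then the output of $\tilde g$ given $X_v=x$ has distribution exactly $W_v(x,\cdot)$, for every $x$.*

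**Proof.** If $B$ is empty, take $\tilde g=g$. Otherwise, we construct a small function with the same response to faults as $g_a$, and subtract it.

Below we use functions of reference messages of nodes strictly between $v$ and $B$. Each such function is replaced by its conditional expectation given the inputs. It then depends only on the inputs in the subtree of that node, with the same conditional means and no larger supremum.

*Step 1: a sensor for each input.* Fix $x$ and $a$. For $u\in B$, let $w=\mathrm{pa}(u)$ and $z=\mathrm{pa}(w)$, and note that $z\ne v$. Choose a sibling $u'$ of $u$ and a sibling $w'$ of $w$. We build two unbiased estimates of the indicator of $\{X_w=y\}$.

For the first, Proposition 7(a) gives $e_y$ with $K_{u'}e_y=\mathbb I_y$ and $\|e_y\|_\infty\le D$. For the second, put

$$\psi_y(\zeta)=\frac{P_x(X_w=y)\,M_w^{-1}(y,\zeta)}{P_x(X_z=\zeta)} .$$

Then $\|\psi_y\|_\infty\le3/\sigma^2$, and Bayes's rule gives $\mathbb E_x[\psi_y(X_z)\mid X_w]=\mathbb I_y(X_w)$. Choose $e'_y$ with $K_{w'}e'_y=\psi_y$ and $\|e'_y\|_\infty\le3D/\sigma^2$. Define

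$$\tau_u=\sum_y\varphi_u(y,A_u)\,e_y(A_{u'})\,e'_y(A_{w'}),\qquad \|\tau_u\|_\infty\le\frac{3qD^2}{\sigma^2}\|\varphi_u\|_\infty .$$

Given $X_v=x$ and $X_w$, the three factors of each term are independent, with or without a fault. We distinguish two cases.

- The fault is at $u$. Then the last two factors both have conditional mean $\mathbb I_y(X_w)$. Hence $\mathbb E'_x\tau_u=\mathbb E'_x\varphi_u(X_w,A_u)$, which is the effect (3).
- The fault is elsewhere. Then at least one of the last two factors still has conditional mean $\mathbb I_y(X_w)$. By (2), the first factor has conditional mean zero when $X_w=y$. Hence $\mathbb E'_x\tau_u=0$.

Moreover, if there is no fault below $z$, then $\tau_u$ has conditional mean zero given any value of $X_z$. To see this, condition on $X_w$ as well and use the first two factors.

*Step 2: a bounded combination of the sensors.* For a node $z$ at distance $k-2$ below $v$, let $S_z$ be the sum of $\tau_u$ over its at most $b_0^2$ grandchildren. It depends only on the inputs below $z$. By Lemma 8,

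$$\sum_z\|S_z\|_\infty^2\le\omega^2,\qquad\text{where }\ \omega=\frac{3qb_0D^2}{\sigma^2\sqrt{\sigma\kappa}}\,(1-\varepsilon/2)^{k/2}.$$

For a child $j$ of $v$, take the product over the nodes $z$ in the subtree rooted at $j$, and set

$$R^{x,a}_j=\omega\,\operatorname{Im}\prod_z\big(1+\mathrm i\,S_z/\omega\big).$$

Then $|R_j^{x,a}|\le\omega\prod_z(1+S_z^2/\omega^2)^{1/2}\le2\omega$.

Given all the variables $X_z$, the factors of this product are independent, and every factor without a fault below it has conditional mean $1$. So if there is no fault below $j$, then $R_j^{x,a}$ has mean zero given *any* value of $X_v$. If the fault is below $j$, only one factor contributes, and Step 1 gives

$$\mathbb E'_xR_j^{x,a}=\mathbb E'_xg_a-\mathbb E_xg_a. \tag{4}$$

*Step 3: removing the dependence on $x$.* For every child $j$ of $v$, choose another child $j'$ and functions $e_{j,x}$ with $K_{j'}e_{j,x}=\mathbb I_x$ and $\|e_{j,x}\|_\infty\le D$. Put

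$$\Theta_a=\sum_{j\in \mathrm{ch}(v)}\sum_xR_j^{x,a}\,e_{j,x}(A_{j'}),\qquad|\Theta_a|\le2qb_0D\omega .$$

Condition on $X_v=x_0$, so that the two factors of each term are independent. A term has mean zero if there is no fault below $j$. In particular, $\mathbb E_{x_0}\Theta_a=0$. If the fault is below $j$, then there is none below $j'$, so only the term with $x=x_0$ survives. By (4),

$$\mathbb E'_{x_0}\Theta_a=\mathbb E'_{x_0}g_a-\mathbb E_{x_0}g_a .$$

The right-hand side sums to zero over $a$. Therefore

$$\tilde g_a=g_a-\Theta_a+\frac1{|\mathcal A|}\sum_{a'}\Theta_{a'}$$

has mean $\mathbb E_{x_0}g_a=W_v(x_0,a)$ whenever there is at most one fault. Also, $\sum_a\tilde g_a=1$.

Finally, let $k\geq3$ be the least integer for which $4qb_0D\omega\le\kappa$. Then $\tilde g_a\ge0$, so $\tilde g$ is a channel, and $k$ has the stated order. ∎

### 5.3 Proof of Theorem 5

Let every checkpoint compute its message with $\tilde g$, from the bottom of the pruned tree upwards, and let $T$ be the message of the root. By Lemma 9 and induction, under $p$ the channel from $X_v$ to the message of a checkpoint $v$ is still $W_v$. So $(C,T)$ is distributed as $(C,A_o)$, and property 3 follows from Proposition 7(b). The claims about the alphabet and the tables hold by construction.

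Let $n=2b_0^k$. This bounds the number of descendants within distance $k$ of any node. Consider $p'\in\mathcal P^\delta$ with $\delta\le\kappa^2/(2n^3)$, and let $W'_v$ be the channel from $X_v$ to the message of a checkpoint $v$ under $p'$. We prove by induction that corresponding rows of $W_v'$ and $W_v$ are within TV distance $2n\delta$.

First replace the local models of the descendants within distance $k$ of $v$ by those of $p$, keeping the channels $W'_u$ for $u\in B$. This changes each row of $W'_v$ by at most $n\delta$.

Next, put $\rho=2n\delta/\kappa\le1$. For $u\in B$, the induction hypothesis and $W_u\geq\kappa$ give $W'_u\ge(1-\rho)W_u$ entrywise. So $W'_u=(1-\rho)W_u+\rho W''_u$ for some channel $W''_u$. In other words, faults occur independently, each with probability $\rho$. By Lemma 9, the output distribution is exactly $W_v(x,\cdot)$ unless there are at least two faults. The total distance is therefore at most

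$$n\delta+\frac{n^2\rho^2}{2}=n\delta+\frac{2n^4\delta^2}{\kappa^2}\le2n\delta .$$

This argument includes the base case, in which $B$ is empty, so the induction is complete.

With $L_0=2n^3/\kappa^2$, the rows of $W'_o$ and $W_o$ are thus within $L_0\delta$ for every $\delta$, since this bound is trivial for $\delta>1/L_0$. Taking the perturbation of $p_C$ into account, the distribution of $(C,T)$ moves by at most $(L_0+1)\delta$. Set $L=2(L_0+1)/\kappa$, which has the stated order. Property 1 follows. Since $p(t)\ge\kappa$, we also have, for $c\neq\hat c$,

$$p'(\hat c,t)-p'(c,t)\ge\kappa\,\mathrm{mar}(t)-2(L_0+1)\delta=\kappa\,(\mathrm{mar}(t)-L\delta).$$

This proves property 2. ∎

## 6. Homogeneous Trees

Two questions remain: how often regularity holds, and how much is lost by comparing with $p^\varepsilon$ instead of $p$. We answer both for complete $b$-ary trees in which every edge carries the same $q\times q$ channel $M$. The perturbations may still differ from edge to edge.

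Fix $b\ge2$ and a strictly positive $p_C$. The features at depth $d+1$ can be simulated from those at depth $d$, so the Bayes accuracy decreases to a limit $a(M)$ as $d\to\infty$. Let $\underline a_d(\delta)$ be the highest accuracy that a single, possibly randomized, classifier can guarantee under all $p'\in\mathcal P^\delta$ at depth $d$.

We call $M$ *lumpable* if there is a partition of the states, with more than one and fewer than $q$ blocks, such that $M$ preserves the space of functions that are constant on blocks. No binary channel is lumpable. A *Potts channel* has the form $\theta I+(1-\theta)U$.

**Theorem 10.** *Let $M$ be strictly positive and invertible, and suppose that it is either not lumpable or a Potts channel. Then*

$$\lim_{\delta\downarrow0}\liminf_{d\to\infty}\underline a_d(\delta)=\lim_{\delta\downarrow0}\limsup_{d\to\infty}\underline a_d(\delta)=\lim_{\varepsilon\downarrow0}a(MU_\varepsilon).$$

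*For Lebesgue-almost every channel $M$, these conditions hold and the common value is the unperturbed Bayes accuracy $a(M)$.*

**Proof.** The limits in $\delta$ and $\varepsilon$ exist by monotonicity; for the latter, see (7) in Appendix B. Since $p^\delta\in\mathcal P^\delta$, we have $\limsup_d\underline a_d(\delta)\le a(MU_\delta)$. This gives the upper bound.

For the lower bound, fix $\varepsilon\in(0,1/2]$, and let $E_d$ be the channel from the class to the features in $p^\varepsilon$ at depth $d$. Let $\mathcal V$ be the space of functions $\varphi$ on the states for which there are uniformly bounded functions $e_d$ with $E_de_d=\varphi$ for all $d\ge0$. It contains the constants.

If $\varphi,\psi\in\mathcal V$, we can apply the corresponding functions to two different subtrees of the root and multiply the results. This shows that $(MU_\varepsilon\varphi)(MU_\varepsilon\psi)\in\mathcal V$. Taking $\psi=1$ and using invertibility gives $MU_\varepsilon\mathcal V=\mathcal V$. Hence $\mathcal V$ is closed under products, so it consists of the functions that are constant on the blocks of some partition. Since $U_\varepsilon\mathcal V=\mathcal V$, we also have $M\mathcal V=\mathcal V$.

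If $M$ is not lumpable, the partition has one block or $q$ blocks. The same holds for a Potts channel, because the partition is then invariant under all permutations of the states.

Suppose that there are $q$ blocks. Then all $\pm1$-valued functions lie in $\mathcal V$, with a common bound $K$ on their representing functions. So $\|\xi\|_1\le K\|\xi E_d\|_1$ for all $\xi$ and $d$. The model is therefore $(\varepsilon,\sigma)$-regular for some $\sigma$ that does not depend on $d$, and Corollary 6 gives

$$\liminf_d\underline a_d(\delta)\ge a(MU_\varepsilon)-2\varepsilon-L\delta .$$

Suppose that there is one block. The seminorms $\|\xi E_d\|_1$ decrease to a seminorm $\|\xi\|_*$. Assume that $\|\xi\|_*>0$ for some zero-sum $\xi$. By the Hahn–Banach theorem, there is a $\varphi$ with $\xi\varphi>0$ and $|\xi'\varphi|\le\|\xi'\|_*\le\|\xi'E_d\|_1$ for all $\xi'$ and $d$. A second application gives $\varphi=E_de_d$ with $\|e_d\|_\infty\le1$. So $\varphi$ is a nonconstant element of $\mathcal V$, a contradiction. The TV distances between the rows of $E_d$ therefore tend to zero, and $a(MU_\varepsilon)=\max_cp_C(c)$. A constant classifier guarantees this accuracy up to $\delta$.

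In both cases, letting $\delta\downarrow0$ and then $\varepsilon\downarrow0$ proves the lower bound.

Finally, the channels that are singular, lumpable or not strictly positive form a null set. The function $a$ is Borel, and it is monotone along each ray from $U$, because $MU_\varepsilon=(1-\varepsilon)M+\varepsilon U$. Thus the set where $\lim_{\varepsilon\downarrow0}a(MU_\varepsilon)\ne a(M)$ meets each ray in a countable set, and is null as well. ∎

For the symmetric binary model, $a(M)>1/2$ if $b\theta^2>1$, and $a(M)=1/2$ if $b\theta^2<1$ (Evans et al., 2000). Consequently, a fixed advantage over guessing can be guaranteed at all depths, against all local perturbations of some fixed positive radius, exactly when $b\theta^2>1$.

One might hope that unknown perturbations are harmless whenever known noise is. The next example shows that this is false without invertibility.

**Theorem 11.** *For every $\eta>0$, there are $b$, an even $q$ and a strictly positive channel $M$ on $\{0,\dots,q-1\}$ such that the following holds at every depth $d\geq1$, for a uniform class.*

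1. *For every $\varepsilon\in[0,1/2]$, the event $\{C<q/2\}$ can be predicted with accuracy at least $1-\eta$ under $p^\varepsilon$.*
2. *For every $j$, there is a $p'\in\mathcal P^\delta$, with $\delta=2^{2-d}$, such that $p'(c,f)=p(c+j \bmod q,\,f)$ for all $c$ and $f$.*

*Hence no summary has a prediction that is robust w.r.t. $\mathcal P^\delta$, and no classifier guarantees an accuracy above $1/2$ for that event.*

**Proof.** Take an even $q\ge b+3$, identify the state $x$ with the angle $\phi_x=2\pi x/q$, and let

$$M(x,y)=\tfrac1q\big(1+\tfrac12\cos(2\phi_y-\phi_x)\big).$$

For the first claim, we construct a randomized function $Z_v$ of the features below $v$ such that $|Z_v|\le1$ and $\mathbb E[Z_v\mid X_v=x]=\rho e^{2\mathrm i\phi_x}$. Here $\rho\ge1/2$ depends only on the height of $v$. At a leaf, take $Z_v=e^{2\mathrm i\phi_{X_v}}$.

At an internal node, draw for each child $u$ an angle $\alpha_u$ with density $(1+\operatorname{Re}(Z_ue^{-\mathrm i\alpha}))/2\pi$. Given $X_v=x$, these angles are independent with density $(1+\mu\cos(\alpha-\phi_x))/2\pi$, where $\mu=\rho(1-\varepsilon)/4\ge1/16$. Let $\hat\phi=\arg\sum_ue^{\mathrm i\alpha_u}$. The error $\hat\phi-\phi_x$ has a symmetric distribution that does not depend on $x$. By Chebyshev's inequality, it tends to zero in probability as $b\to\infty$, uniformly in $\mu\geq1/16$. For large $b$, the choice $Z_v=e^{2\mathrm i\hat\phi}$ therefore continues the induction. At the root, $\hat\phi$ identifies the correct half of the circle with probability at least $1-\eta$.

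For the second claim, replace $\phi_x$ by $\phi_x+t$ in the local models of the leaves only. This moves them by at most $|t|/4$ in TV distance. The formula for $M$ expresses the likelihood of the features below an internal node as a trigonometric polynomial $\ell(\phi)$, of degree at most $b$, in the angle of that node. At height one, the perturbation turns it into $\ell(\phi+t)$.

Since $q>b+2$, the sum over the states of an internal child with likelihood $\ell$ equals the integral

$$\frac1{2\pi}\int_0^{2\pi}\big(1+\tfrac12\cos(2\psi-\phi)\big)\,\ell(\psi)\,d\psi .$$

Shifting the argument of $\ell$ by $t$ thus shifts $\phi$ by $2t$. At the root, the shift is $2^{d-1}t$. For $0\le j<q$, take $t=2\pi j/(q2^{d-1})$, which satisfies $|t|/4\le2^{2-d}$. The final assertion follows by comparing $j=0$ with $j=q/2$. ∎

## 7. Conclusion and Future Work

Small errors in the local models of a deep latent tree can overwhelm its Bayes classifier, and robustness values correctly report this. For regular models, we have shown that the task itself remains solvable. A suitable summary has robustness values that do not deteriorate with the size of the model, and it is nearly as informative as the features of a slightly noisier model. These guarantees are conditional on the summary. Theorem 3 shows that they cannot in general hold conditional on the full feature vector.

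Our constant $L$ is far too large for direct use, and it would be valuable to know whether it can be made polynomial in $1/\varepsilon$. We have also not classified the singular and lumpable channels. Theorem 11 suggests that the obstruction there is a hidden continuous symmetry that expands from layer to layer. Finally, our perturbations preserve the independence structure of the model, and our model is a tree. Relaxing either assumption would be a natural next step.

## Appendix A. Proof of Theorem 3

Assume that $\eta\le1/2$. Fix $\lambda$ with $e^{-\lambda/32}\le\eta$, and let $\theta=\sqrt{\lambda/b}$, with $b$ large.

**Accuracy and separation.** For $v$ at height $h$, let $t_h$ be the TV distance between the two rows of $E_v^\varepsilon$, and let $\beta_h$ be their Bhattacharyya coefficient. This coefficient is multiplicative over products, and satisfies $1-t_h\le\beta_h\le\sqrt{1-t_h^2}$. Seen from the parent of $v$, the TV distance is $(1-\varepsilon)\theta t_h$. Hence

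$$1-t_{h+1}\le\beta_{h+1}\le(1-\theta^2t_h^2/4)^{b/2}\le e^{-\lambda t_h^2/8}.$$

Since $t_0=1$, induction gives $t_h\ge1-\eta\ge1/2$ for all $h$. This proves claim 1.

**Growth of a bias.** The posterior mean of $X_v$ given the features below $v$ is $m_v=X_v$ at a leaf. At an internal node it is

$$m_v=\tanh H_v,\qquad H_v=\sum_{u\in \mathrm{ch}(v)}\operatorname{artanh}(\theta m_u).$$

Run the same recursion from leaf values $m'_u\in[-2,m_u]$, obtained from $m_u$ by a common rule with independent randomness. Then $m'_v\le m_v$ everywhere. For $v$ at height $h$, let $e_h=\mathbb E(m_v-m_v')=-\mathbb Em'_v$.

Now let $v$ have height $h+1$, and put

$$\Delta_u=\operatorname{artanh}(\theta m_u)-\operatorname{artanh}(\theta m'_u)\in[0,1],\qquad\Delta=\sum_{u\in\mathrm{ch}(v)}\Delta_u,\qquad x=\mathbb E\Delta\ge b\theta e_h .$$

Given $X_v$, the pairs $(m_u,m'_u)$ are independent, and each has a density in $[1-\theta,1+\theta]$ with respect to its unconditional distribution. So the conditional mean of $\Delta$ lies in $[x/2,3x/2]$, and its conditional variance is at most $3x/2$. Similarly, $\mathbb E[H_v^2\mid X_v]\le4\lambda^2+4\lambda$, also if one child is omitted from the sum.

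We claim that there is a constant $c>0$, depending only on $\lambda$, such that

$$e_{h+1}\ge c\min\{x,1\}. \tag{5}$$

Scaling down the $\Delta_u$ only decreases $\tanh H_v-\tanh(H_v-\Delta)$, so we may assume that $x\le1$. We have

$$\tanh H_v-\tanh(H_v-\Delta)\ge\sum_u\Delta_u\cosh^{-2}(|H_v|+\Delta).$$

Condition on $X_v$ and on the pair of one child $u$. By Markov's inequality, $|H_v|+\Delta$ is then at most a constant depending only on $\lambda$, with probability at least $1/2$. Taking expectations gives (5).

If $x$ is large, Chebyshev's inequality shows that $H_v-\Delta\le-x/8$ with probability $1-O_\lambda(1/x)$. So there is an $x_0$, depending only on $\lambda$ and $\eta$, such that

$$x\ge x_0\quad\Longrightarrow\quad e_{h+1}\ge1-\eta/2. \tag{6}$$

Choose $b$ so large that $cb\theta=c\sqrt{b\lambda}\ge\max\{2b^{1/3},x_0\}$, and suppose that $e_0\ge\delta=b^{-d/3}$. By (5), $e_{d-1}\ge\min\{2^{d-1}b^{-1/3},c\}$, which equals $c$ for large $d$. By (6), it follows that $\mathbb Em'_o\le-1+\eta/2$. In particular, $m'_o<0$ with probability at least $1-\eta/2$.

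**Claim 2.** Let $p'\in\mathcal P^\delta$ have the leaf models $(1+\theta xy+2\delta y)/2$, and agree with $p$ elsewhere. Its posterior mean of the class is $m_o'$ for the leaf values $m'_u=X_u/(1+2\delta X_u)$. These satisfy $m_u-m'_u\ge\delta$. So, for features drawn from $p$, the model $p'$ predicts $-1$ with probability at least $1-\eta/2$. Its mirror image predicts $+1$ with the same probability. When both happen, the prediction is not robust.

**Claim 3.** Change every feature with value $+1$ into $-1$, independently with probability $\delta$. This defines a model $p'\in\mathcal P^\delta$. With the changed features as leaf values $m'_u$, we have $e_0=\delta$, and $m_o'$ is the posterior mean that $h_p$ computes. So $h_p$ predicts $-1$ with probability at least $1-\eta/2$, although the class is uniform. Its expected confidence is $\mathbb E(1+|m'_o|)/2\ge1-\eta$. ∎

## Appendix B. Proof of Proposition 7

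Messages of bounded size on trees were studied by Jain et al. (2019). We control the information they lose with the less noisy order of Körner and Marton (1977). Our argument draws on its relation to the $\chi^2$-divergence (Makur and Polyanskiy, 2018) and on its use on trees by Gu et al. (2020).

For channels with the same input, write $K\sqsupseteq K'$ if $K'=K\Lambda$ for some channel $\Lambda$. Write $K\succeq K'$ if

$$\mathrm{KL}(\alpha K\,\|\,\beta K)\ge \mathrm{KL}(\alpha K'\,\|\,\beta K')\quad\text{for all mass functions }\alpha,\beta .$$

The first relation implies the second. Both are transitive, and both are preserved by multiplying on the left with a channel and by taking $\otimes$-products. For $\succeq$, the last property follows by replacing one factor at a time in the chain rule

$$\mathrm{KL}\big(\alpha(K_1\otimes K_2)\,\|\,\beta(K_1\otimes K_2)\big)=\mathrm{KL}(\alpha K_2\,\|\,\beta K_2)+\mathbb E_{y\sim\alpha K_2}\mathrm{KL}(\alpha_yK_1\,\|\,\beta_yK_1).$$

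Here $\alpha_y$ and $\beta_y$ are the posteriors given the output $y$ of $K_2$.

Let $\bar K$ be the average of the rows of $K$. The channel $U_sK$ replaces the output of $K$ by a draw from $\bar K$ with probability $s$, so $K\sqsupseteq U_sK$. Moreover, $U_sU_t=U_{1-(1-s)(1-t)}$. Induction on the tree then gives

$$E_v^s\sqsupseteq E_v^t\quad\text{and}\quad U_sE_v^s\sqsupseteq U_tE_v^t\qquad\text{for }s\le t. \tag{7}$$

Set $J=\lceil\varepsilon^{-2}\log q\rceil$ and $\nu=\varepsilon/(4J)$. Define $s_0,\dots,s_J\in[\varepsilon/2,\varepsilon]$ by $1-s_j=(1-\varepsilon/2)(1-\nu)^{2j}$.

Call a channel $K$ with input $X_v$ *good* if $K\succeq U_\varepsilon E_v^\varepsilon$ and $K(x,y)\ge\frac\varepsilon2\bar K(y)$ for all $x$ and $y$.

**Step 1: good channels are separating.** Let $K$ be good and $\xi=\alpha-\beta$. Since $\xi U_\varepsilon=(1-\varepsilon)\xi$, regularity and Pinsker's inequality give $\mathrm{KL}(\alpha K\|\beta K)\ge\sigma^2\|\xi\|_1^2/8$. On the other hand, $|\xi K|\le q\|\xi\|_1\bar K$, so

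$$\mathrm{KL}(\alpha K\|\beta K)\le\sum_y\frac{(\xi K)(y)^2}{(\beta K)(y)}\le\frac{2q}\varepsilon\|\xi\|_1\|\xi K\|_1 .$$

Thus $K$ is $\sigma_1$-separating, with $\sigma_1=\varepsilon\sigma^2/(16q)$. We set

$$D=\frac3{\sigma\sigma_1},\quad b_0=\Big\lceil\frac{16q^2D^2}\nu\Big\rceil,\quad\varrho=\frac{\nu\sigma_1^2\varepsilon^4}{128q^2},\quad|\mathcal A|=\Big\lceil \frac q\varrho\Big\rceil^q,\quad\kappa=\frac\varrho{|\mathcal A|}.$$

These numbers have the required size.

**Step 2: compressing a good channel.** Let $V$ be good. We construct a channel $Q$ into $\mathcal A$, with entries at least $\kappa$, such that $VQ\succeq U_\nu V$.

For an output $y$ with $\bar V(y)>0$, the vector $\ell(y)=(V(x,y)/\bar V(y))_x$ has entries in $[\varepsilon/2,q]$. Divide this range into cubes of side at most $\varrho$, with distinct labels in $\mathcal A$. With probability $1-\varrho$, the channel $Q$ returns the label of the cube that contains $\ell(y)$. Otherwise it returns a uniform element of $\mathcal A$.

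For a mass function $\mu$ and a zero-sum $\xi$, let $\mathcal J_K(\mu,\xi)=\sum_y(\xi K)(y)^2/(\mu K)(y)$. Normalize so that $\|\xi\|_1=1$. Draw $Y$ from $\mu V$ and $A$ from $Q(Y,\cdot)$, and put $\varsigma(y)=\xi\ell(y)/\mu\ell(y)$. Then

$$\mathcal J_V=\mathbb E\,\varsigma(Y)^2\ge\|\xi V\|_1^2\ge\sigma_1^2,\qquad \mathcal J_{VQ}=\mathbb E\big[\mathbb E[\varsigma(Y)\mid A]^2\big].$$

We have $|\varsigma|\le2q/\varepsilon$, and $\varsigma$ varies by at most $8q\varrho/\varepsilon^2$ within a cube. The difference $\mathcal J_V-\mathcal J_{VQ}$ is the least mean squared error of any estimate of $\varsigma(Y)$ from $A$. As an estimate, use a value of $\varsigma$ in the cube labelled $A$, or zero if there is none. This gives

$$\mathcal J_V-\mathcal J_{VQ}\le\Big(\frac{8q\varrho}{\varepsilon^2}\Big)^2+\varrho\Big(\frac{4q}\varepsilon\Big)^2\le\frac{128q^2\varrho}{\varepsilon^4}\le\nu\mathcal J_V .$$

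By Taylor's formula, $\mathrm{KL}(\alpha K\|\beta K)=\int_0^1(1-t)\,\mathcal J_K(\beta+t\xi,\xi)\,dt$ for $\xi=\alpha-\beta$. Together with the joint convexity of KL, this yields

$$\mathrm{KL}(\alpha VQ\|\beta VQ)\ge(1-\nu)\mathrm{KL}(\alpha V\|\beta V)\ge \mathrm{KL}(\alpha U_\nu V\|\beta U_\nu V),$$

as required.

**Step 3: the scheme.** Fix $j<J$, and write $s=s_j$ and $s^+=s_{j+1}$. Prune the tree to degree $b_0$; the channels $E_v^s$ continue to refer to the unpruned tree. Let $Z_v$ be the channel from $X_v$ to what $v$ reads. When $v$ discards, it draws its replacement from $\bar Z_v$. Then $W_v=U_sZ_vQ_v$. We choose the channels $Q_v$ from the leaves upwards so that

$$U_sE_v^s\ \sqsupseteq\ W_v\ \succeq\ U_{s^+}E_v^{s^+}. \tag{8}$$

If (8) holds at a node $u$, then $W_u$ is good, by (7) and because $s\ge\varepsilon/2$. So $K_u=M_uW_u$ is $\sigma\sigma_1$-separating, and (1) gives property (a) at $u$.

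Suppose that (8) holds for the remaining children of $v$. We first show that

$$E_v^s\ \sqsupseteq\ Z_v\ \succeq\ U_\nu E_v^{s^+}. \tag{9}$$

At a leaf, this holds because $Z_v=I$. At an internal node, the left relation follows from (8) by taking products and omitting any pruned children. If $v$ has lost no children, taking products also gives $Z_v\succeq E_v^{s^+}\sqsupseteq U_\nu E_v^{s^+}$.

If $v$ has lost children, it has $b_0$ left. By (a), each of them provides an unbiased estimate of every indicator $\mathbb I_x(X_v)$, bounded by $D$. Average these estimates over the children and choose the $x$ with the largest average. By Chebyshev's inequality, this recovers $X_v$ with error probability at most $4qD^2/b_0\le\nu/(4q)$.

Let $P$ be the channel from $X_v$ to this estimate. In the maximum row sum norm, $\|P-I\|\le\nu/(2q)$, so $\|P^{-1}-I\|\le\nu/q$. Hence $P^{-1}U_\nu$ has nonnegative entries, and its rows sum to one. It follows that $Z_v\sqsupseteq P\sqsupseteq U_\nu\sqsupseteq U_\nu E_v^{s^+}$, which completes the proof of (9).

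By (7) and (9), the channel $V=U_sZ_v$ is good. Take $Q_v$ from Step 2. Then

$$U_sE_v^s\sqsupseteq W_v\succeq U_\nu U_sZ_v\succeq U_\nu U_sU_\nu E_v^{s^+}=U_{s^+}E_v^{s^+},$$

which is (8) at $v$.

**Step 4: choosing $s$.** Let $I_j$ be the mutual information between $C\sim p_C$ and the output of $U_{s_j}E_o^{s_j}$. These numbers lie in $[0,\log q]$, so $I_j-I_{j+1}\le\varepsilon^2$ for some $j<J$. Use the scheme for this $j$.

By the left relation in (8), there is a Markov chain $C\to Y\to A$ in which $Y$ is the output of $U_sE_o^s$ and $(C,A)$ is distributed as $(C,A_o)$. By the right relation, $I(C;A)\ge I_{j+1}$. Hence $I(C;Y\mid A)\le\varepsilon^2$.

Draw $Y'$ from the conditional distribution of $Y$ given $A$. By Pinsker's inequality, $(C,Y')$ is within TV distance $\varepsilon$ of $(C,Y)$. By (7), a further channel turns $Y$ into the output of $U_\varepsilon E_o^\varepsilon$, whose rows are within TV distance $\varepsilon$ of those of $E_o^\varepsilon$. Applying this channel to $Y'$ defines $\Lambda$, with a total error of at most $2\varepsilon$. This proves (b). ∎
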